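\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Largest Coefficients in Descriptions of\\ Routing Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The routing capacity region of a network is described by linear inequalities that are indexed by assignments of integer distances to the edges. We study how large these distances must be when all multicast sessions are supported and all capacities are positive. For the undirected ring with $n$ edges, the largest distance needed is $2^n/6-O(2^{n/2})$. Over all networks with $m$ edges, the worst case is $m^{m/2}2^{-O(m)}$, and this order is reached by planar networks, both undirected and directed acyclic. Kakhbod and Tabatabaei Yazdi had obtained the lower bound $2^{\lfloor (n-2)/3\rfloor}$ for rings and the general upper bound $2^{24m^3+8m^2}$.
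\end{abstract}

\section{Introduction}

When several sessions share a capacitated network, the rate-tuples that can be achieved by routing form a polytope, the routing capacity region. This region is an inner bound for the network coding capacity region. A list of its facets therefore tells us which inequalities must be proved in order to show that coding does not help. Such a list is easiest to use when its coefficients are small.

The ``Japanese theorem'' of \citet{iri} and \citet{onaga} describes the region for unicast sessions. It has one inequality for each assignment of nonnegative integer distances to the edges. \citet{ty07a,ty07b} extend this description to multicast sessions and give a criterion under which one distance function eliminates another. They show that distances $0$ and $1$ suffice on an undirected ring in two cases: when each session is a unicast or a broadcast, and when the terminals of each session are consecutive.

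The closest earlier work is that of \citet{kt}, who study the largest distance $\Lambda^*$ that is needed when all multicast sessions are allowed. They prove that $\Lambda^*\ge 2^{\lfloor (n-2)/3\rfloor}$ for the undirected ring with $n$ edges, and that $\Lambda^*\le 2^{24m^3+8m^2}$ for every network with $m$ edges. We know of no later publication that improves these bounds.

In this paper we improve both bounds, and the new lower and upper bounds nearly meet. Suppose that all sessions are supported and that the capacities are arbitrary positive numbers. For the undirected ring with $n\ge 9$ edges we prove
\[
\frac{2^n}{6}-2^{n/2}\;\le\;\Lambda^*\;\le\;\frac{2^n}{6},
\]
which determines both the exponential rate and the leading constant. Rings turn out to be far from the worst case. For every sufficiently large $m$ we construct an undirected planar network and a directed acyclic planar network, each with $m$ edges, for which
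\[
2^{-6m}\,m^{m/2}\;\le\;\Lambda^*\;\le\;(m-1)^{(m-1)/2}.
\]
The upper bound here holds for every network with $m\ge2$ edges. Our lower bounds apply to every finite description of the region by inequalities with integer coefficients, whether or not it is derived from the Japanese theorem.

Several of our tools come from earlier work. We build on the elimination criterion mentioned above, and the idea of forcing repeated doubling through ties between shortest trees is due to \citet{kt}. The determinant estimate that we use for rings is a form of an inequality of \citet{schinzel}; estimates of this kind are applied to relations $x+y=z+w$ in additive combinatorics (see, e.g., \citet{kl}). The general upper bound is a standard use of Cramer's rule and Hadamard's inequality. It is known from \citet{hastad} and \citet{av} that linear systems with coefficients $0,\pm1$ in $m$ unknowns can force integer solutions of size $m^{(1/2+o(1))m}$; see also \citet{bhps}. Our contribution to the general lower bound is to realize such a system by ties between shortest trees of a planar network, with only $O(\log m)$ more edges than unknowns.

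The paper is organized as follows. Section 2 recalls the Japanese theorem and identifies the distance functions that no description can omit. Section 3 bounds their size, first for rings and then for general networks.

\section{The Inequalities of the Routing Capacity Region}

\subsection{Preliminaries}

A network is an undirected or directed graph $G(V,E)$ with $m=|E|\ge2$ edges, without loops or parallel edges, in which each edge $e$ has a capacity $C_e>0$. A session $M$ consists of a source and a nonempty set of other vertices that can be reached from it, the destinations. The source and the destinations are the \emph{terminals} of $M$. A \emph{tree of $M$} is a minimal subgraph in which every destination can be reached from the source. For an edge $e=(u,v)$, we write $M_e$ for the unicast session from $u$ to $v$.

Fix a nonempty set of sessions. A routing assigns a flow $r_M^T\ge0$ to each tree $T$ of each session $M$, subject to
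\[
\sum_{M,T:\ e\in T} r_M^T\le C_e,\qquad e\in E.
\]
It achieves the rates $R_M=\sum_T r_M^T$. The routing capacity region $P$ is the set of rate-tuples achieved by routings. It is a polytope, and it has full dimension because the capacities are positive.

\subsection{The Japanese Theorem for Multicast Sessions}

For $f\in\mathbb R^E$ and a set of edges $A$, write $f(A)=\sum_{e\in A}f(e)$. If $f\ge0$, let $\ell_f(M)$ be the minimum of $f(T)$ over the trees $T$ of $M$. The trees that attain the minimum are \emph{$f$-shortest}. A \emph{distance function} is a nonnegative integer vector $f$, and it is \emph{primitive} if its entries have greatest common divisor $1$.

\begin{theorem}[\citet{ty07a,ty07b}]\label{thm:jap}
In a directed or undirected network, a nonnegative rate-tuple $R$ belongs to $P$ if and only if every distance function $f$ satisfies
\begin{equation}\label{eq:jap}
\sum_M \ell_f(M)R_M\le\sum_{e\in E}f(e)C_e .
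\end{equation}
\end{theorem}

A family of distance functions \emph{describes} $P$ if its inequalities \eqref{eq:jap}, together with $R\ge0$, define $P$. Let $\Lambda^*$ be the least integer $\Lambda$ such that the distance functions with all values at most $\Lambda$ describe $P$.

\subsection{Distance Functions That Cannot Be Eliminated}

Let $f\ge0$ be a nonzero real vector. Define $K(f)$ to be the set of real vectors $g\ge0$ with two properties: $g(e)=0$ whenever $f(e)=0$, and each $f$-shortest tree of each session is $g$-shortest. These are the conditions under which $g$ eliminates $f$ in \citet[Theorem 3]{kt}.

The \emph{ties} of $f$ are the following linear equations in an unknown $g\in\mathbb R^E$:
\begin{enumerate}
\item $g(e)=0$, for each edge $e$ with $f(e)=0$;
\item $g(T)=g(T')$, for any two distinct $f$-shortest trees $T,T'$ of the same session.
\end{enumerate}
All their coefficients lie in $\{0,1,-1\}$. Let $Z(f)$ be their solution space, so that $f\in K(f)\subseteq Z(f)$. We call $f$ \emph{rigid} if $Z(f)=\mathbb Rf$. A rigid function can thus be eliminated only by its own multiples. Each rigid vector is proportional to a primitive distance function. There are finitely many primitive rigid functions, since there are finitely many possible systems of ties.

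\begin{lemma}\label{lem:dec}
Every nonzero $f\ge0$ is a positive linear combination of primitive rigid functions that belong to $K(f)$.
\end{lemma}

\begin{proof}
The set $K(f)$ is a pointed polyhedral cone. It is defined by the constraints $g\ge0$, by $g(e)=0$ where $f(e)=0$, and by $g(T)\le g(T')$ where $T$ is $f$-shortest and $T'$ is another tree of the same session. Hence $f$ is a positive combination of generators of extreme rays. If $g$ generates an extreme ray, then the constraints that are tight at $g$, read as equations, have solution space $\mathbb Rg$. Each of them is a tie of $g$, because $f$-shortest trees are $g$-shortest. So $g$ is rigid, and we may scale it to be primitive.
\end{proof}

\begin{theorem}\label{thm:rigid}
For any set of sessions, the primitive rigid functions describe $P$. Suppose in addition that $M_e$ is a session for every edge $e$. Then $\Lambda^*$ equals the largest value taken by a primitive rigid function, and so does not depend on the capacities. Moreover, every finite system of linear inequalities with integer coefficients that defines $P$ then has a coefficient of absolute value at least $\Lambda^*$.
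\end{theorem}

We give an example before the proof. Take the ring with vertices $1,2,3,4$, in which edge $i$ joins $i$ to $i+1$ modulo $4$, and let $f=(2,1,1,2)$. A broadcast session gives the tie $g(1)=g(4)$. A session with terminals $1,2,4$ gives $g(1)=g(2)+g(3)$. The unicast session from $1$ to $3$ gives $g(1)+g(2)=g(3)+g(4)$. These ties show that $f$ is rigid when all sessions are supported, so distances $0$ and $1$ do not suffice for this ring.

\begin{proof}
For each $M$, the map $g\mapsto\ell_g(M)$ is linear on $K(f)$. By Lemma~\ref{lem:dec}, the inequality of any nonzero distance function $f$ is therefore a positive combination of inequalities of primitive rigid functions. With Theorem~\ref{thm:jap}, this proves the first assertion.

Now suppose that every $M_e$ is a session. Since $P$ is bounded, the remaining assertions are clear if all primitive rigid functions have maximum $1$. So let $f$ be primitive and rigid with $\max f\ge2$. Then $f$ has at least two nonzero entries.

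We claim that each edge $e$ is an $f$-shortest tree of $M_e$. Otherwise there is a shorter path from one end of $e$ to the other. Then $f(e)>0$, and $e$ lies on no $f$-shortest tree, because we could replace it by that path and delete superfluous edges. Thus $e$ occurs in no tie, and its unit vector belongs to $Z(f)$. This contradicts rigidity.

Send the same positive flow along every $f$-shortest tree of every session, choosing it so small that no edge is saturated. Then, for each $e$ with $f(e)>0$, increase the flow of $M_e$ along $e$ until $e$ is saturated. The resulting rate-tuple $R$ has positive entries. For any $g\ge0$,
\[
\sum_M\ell_g(M)R_M\le\sum_{M,T}g(T)\,r_M^T\le\sum_e g(e)C_e ,
\]
and equality holds throughout exactly when $g\in K(f)$. (This is the complementary slackness argument of \citet[Theorem 2]{kt}.) As $f$ is rigid, its positive multiples are the only nonzero distance functions whose inequalities are tight at $R$.

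For small $\varepsilon>0$, the tuple $(1+\varepsilon)R$ therefore lies outside $P$ but satisfies the inequalities of any given finite family that contains no positive multiple of $f$. Since $f$ is primitive, it follows that $\Lambda^*\ge\max f$.

It also follows that the inequality of $f$ cannot be dropped from the description by primitive rigid functions, so it defines a facet. Every finite system that defines $P$ contains a positive multiple of this inequality. The coefficient of $R_{M_e}$ in it is $f(e)$. Hence a multiple with integer coefficients is an integer multiple, and it has a coefficient at least $\max f$.
\end{proof}

\section{On the Size of the Distances}

When all sessions are supported, we write $\Lambda^*(G)$ for $\Lambda^*$. By Theorem~\ref{thm:rigid}, our task is to find how large a primitive rigid function can be.

\subsection{Ring Networks}

In this subsection all sessions are supported. An \emph{arc} of a ring is the edge set of a path in it with at least one edge.

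\begin{lemma}\label{lem:arcs}
Let $f\ge0$ be nonzero on an undirected ring. The ties of $f$ between shortest trees are exactly the equations $g(A)=g(B)$ in which $A$ and $B$ are disjoint arcs with $f(A)=f(B)\ge\max f$.
\end{lemma}

\begin{proof}
The terminals of a session cut the ring into arcs, and the trees of the session are the complements of these arcs. The shortest trees are the complements of the longest arcs. A longest arc has length at least $\max f$, since every edge lies in one of the arcs.

Conversely, given $A$ and $B$, take as terminals all vertices that are interior to neither. The ring is then cut into $A$, $B$ and single edges, so $A$ and $B$ are both longest.
\end{proof}

To specify a positive function $f$ with $f(E)=S$, we list the positions of the vertices on the circle $\mathbb R/S\mathbb Z$, one of them being $0$. The values of $f$ are the gaps between consecutive positions. Three real numbers $(x,y,z)$ that represent vertices form a \emph{balanced triple} if
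\[
\max f\le y-x=z-y\le S/2 .
\]
By Lemma~\ref{lem:arcs}, the arc from $x$ to $y$ is then tied with the arc from $y$ to $z$.

This gives a test for rigidity. Suppose that $g\in Z(f)$ and $g(E)=0$. For a vertex $x$, let $\hat x$ be the $g$-length of a walk from $0$ to $x$ in the positive direction. This is well defined because $g(E)=0$, and $\hat0=0$. Every balanced triple gives
\begin{equation}\label{eq:mid}
\hat x+\hat z=2\hat y .
\end{equation}
Any element of $Z(f)$ differs from such a $g$ by a multiple of $f$. So $f$ is rigid if the equations \eqref{eq:mid} force $\hat x=0$ at every vertex.

We use two chains of balanced triples, in which each vertex contributes one doubling. The chains are linked so that almost a third of the circle contains no vertex.

\begin{theorem}\label{thm:ringlow}
The undirected ring $G$ with $n\ge9$ edges has a primitive rigid function $f$ with
\[
\max f=\begin{cases}
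2^n/6-2^{(n-3)/2}-4/3, & n\text{ odd},\\[2pt]
2^n/6-2^{(n-2)/2}-8/3, & n\text{ even}.
\end{cases}
\]
In particular, $\Lambda^*(G)\ge 2^n/6-2^{n/2}$.
\end{theorem}

For $n=9$ the function constructed below is $(5,15,59,1,38,10,30,2,76)$.

\begin{proof}
Let $p,q\ge1$ be integers, and put
\[
\alpha=\frac{4^{q+1}-1}{3},\qquad S=3\cdot4^{p+1}\alpha-4 .
\]
Place vertices at $0$, at $S/2$, and at
\begin{align*}
a_i&=4^i\alpha, & b_i&=S/2+2a_i && (0\le i\le p),\\
c_i&=(S+4^i)/3, & d_i&=2c_i && (0\le i\le q).
\end{align*}
These are integers, because $S$ is even and $S\equiv2\pmod3$. Since $a_p=(S+4)/12$, we have $b_p=d_0$. Also $S\ge 64\cdot4^q-20\ge59\cdot4^q$. It follows that
\[
0<a_0<\dots<a_p<c_0<\dots<c_q<\tfrac S2<b_0<\dots<b_p=d_0<\dots<d_q<S .
\]
So there are $2p+2q+5$ vertices. The resulting distance function $f$ is primitive, because $c_1-c_0=1$.

The edge from $d_q$ to $S$ has length
\[
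F=\frac{S-2\cdot4^q}{3},\qquad\text{and}\qquad \frac{3S}{10}<F<\frac S3 .
\]
Every other edge lies in one of the intervals $[0,a_p]$, $[a_p,c_0]$, $[c_0,S/2]$ and $[S/2,d_q]$, and each of these has length at most $S/4$. Hence $\max f=F$.

The following triples are balanced. In each case the two differences equal the stated value, which lies between $F$ and $S/2$.
\[
\begin{array}{clll}
 & \text{triple} & \text{range} & \text{difference}\\ \hline
\text{(i)} & (0,\ S/2,\ S) & & S/2\\
\text{(ii)} & (b_i-S,\ a_i,\ S/2) & 0\le i\le p & S/2-a_i\\
\text{(iii)} & (a_{i+1},\ b_i,\ S) & 0\le i<p & S/2-2a_i\\
\text{(iv)} & (0,\ c_i,\ d_i) & 0\le i\le q & (S+4^i)/3\\
\text{(v)} & (c_{i+1},\ d_i,\ S) & 0\le i<q & (S-2\cdot4^i)/3\\
\text{(vi)} & (c_0,\ d_q,\ S+a_0) & & (S+2\cdot4^q-1)/3
\end{array}
\]
Apply \eqref{eq:mid} to them. By (i), the value at $S/2$ is zero. Then (ii) and (iii) give $\hat b_i=2\hat a_i$ and $\hat a_{i+1}=2\hat b_i$, while (iv) and (v) give $\hat d_i=2\hat c_i$ and $\hat c_{i+1}=2\hat d_i$. From $b_p=d_0$ we obtain $\hat c_0=4^p\hat a_0$. Finally, (vi) gives
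\[
\hat a_0=2\hat d_q-\hat c_0=(4^{q+1}-1)\,4^p\,\hat a_0 .
\]
Thus $\hat a_0=0$, all the other values vanish, and $f$ is rigid.

With $n=2p+2q+5$ we have
\[
F=\frac{2^{n-1}-2^{2p+2}-2^{2q+1}-4}{3}.
\]
For odd $n\ge9$, choose $p,q\ge1$ so that $\{2p+2,\,2q+1\}=\{(n-3)/2,\,(n-1)/2\}$. This gives the stated value.

For even $n\ge10$, take the construction for $n-1$ and add a vertex at $y=(S+\alpha)/2$, which lies between $S/2$ and $b_0$. The longest edge is unchanged, so the triples above remain balanced. The triple $(a_0,y,S)$ is also balanced, and it forces $\hat y=0$. The new function is therefore rigid. Since $\alpha$ is odd, $y$ is half of an odd integer, so the function becomes primitive when it is doubled. Its maximum is then twice the value for $n-1$, as stated.

The bound on $\Lambda^*(G)$ follows from Theorem~\ref{thm:rigid}.
\end{proof}

As in \citet[Corollary 5]{kt}, the bound passes to any network with a long cycle.

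\begin{corollary}
If an undirected network $G$ contains a cycle of length $n\ge9$, then $\Lambda^*(G)\ge2^n/6-2^{n/2}$.
\end{corollary}

\begin{proof}
Put the function $f$ of Theorem~\ref{thm:ringlow} on the cycle. Extend it to a function $f'$ on $G$ by making every other edge longer than the whole cycle. A session with all its terminals on the cycle has the same shortest trees as in the ring. Hence every $g\in K(f')$ restricts to a multiple of $f$ on the cycle. By Lemma~\ref{lem:dec}, this restriction is nonzero for some primitive rigid $g$. It is then a positive integer multiple of $f$, and Theorem~\ref{thm:rigid} applies.
\end{proof}

We now show that the constant $1/6$ cannot be increased.

\begin{theorem}\label{thm:ringup}
Let $f$ be a primitive rigid function on the undirected ring $G$ with $n\ge3$ edges. Then $f(E)\le2^{n-1}$, and either $\max f=1$ or $\max f\le f(E)/3$. Consequently $\Lambda^*(G)\le2^n/6$.
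\end{theorem}

\begin{proof}
Write $S=f(E)$ and $F=\max f$, and number the edges $1,\dots,n$ along the ring. Take $n-1$ linearly independent ties as the rows of a matrix. Its signed maximal minors form a nonzero integer vector in $Z(f)$, which is a nonzero integer multiple of $f$. If we append the all-ones row, the resulting square matrix therefore has a determinant of absolute value at least $S$.

The indicator vector of an arc is either the indicator of an interval of $\{1,\dots,n\}$ or the all-ones vector minus such an indicator. By Lemma~\ref{lem:arcs}, we can therefore add multiples of the last row to the others so that each of the first $n-1$ rows becomes a signed sum of at most two interval indicators. By multilinearity, the determinant is a signed sum of at most $2^{n-1}$ determinants whose rows are all interval indicators. Each of these is $0$ or $\pm1$, since interval matrices are totally unimodular \citep[Section 19.3]{schrijver}. Hence $S\le2^{n-1}$.

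Next suppose that $F>S/3$, and let $e_0$ be an edge of length $F$. If $S=F$, then $f$ is a unit vector and $F=1$. Otherwise the remaining edges form a path of length $S-F>0$. Choose an edge $e_1$ of positive length that contains the midpoint of this path, possibly as an endpoint. An arc that avoids both $e_0$ and $e_1$ has length at most $(S-F)/2<F$.

In each tie $g(A)=g(B)$ of Lemma~\ref{lem:arcs}, both arcs thus meet $\{e_0,e_1\}$. As they are disjoint, each contains exactly one of these edges. So the indicator vector of $\{e_0,e_1\}$ satisfies all these ties. It also vanishes wherever $f$ does. By rigidity it equals $f$, and $F=1$.

The last assertion follows from Theorem~\ref{thm:rigid}, since $2^{n-1}/3\ge1$.
\end{proof}

\subsection{General Networks}

Hadamard's inequality gives an upper bound for every network.

\begin{theorem}\label{thm:genup}
For a directed or undirected network with $m\ge2$ edges and any set of sessions, $\Lambda^*\le(m-1)^{(m-1)/2}$.
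\end{theorem}

\begin{proof}
Let $f$ be primitive and rigid, and take $m-1$ independent ties as the rows of a matrix. As before, its signed maximal minors form a nonzero integer multiple of $f$. The entries of the matrix are $0$ or $\pm1$, so each minor has absolute value at most $(m-1)^{(m-1)/2}$. Now apply the first assertion of Theorem~\ref{thm:rigid}.
\end{proof}

This bound is attained up to a factor $2^{O(m)}$.

\begin{theorem}\label{thm:genlow}
For every sufficiently large $m$ there are an undirected planar network and a directed acyclic planar network, each with $m$ edges, that satisfy $\Lambda^*(G)\ge2^{-6m}m^{m/2}$.
\end{theorem}

The networks have two hubs, and each session that we use must choose one hub to serve all its terminals. A tie between the two choices is then an equation in which many edges occur. We first describe the networks and their ties, and then choose the equations.

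Let $k$ and $t$ be positive integers. The undirected network consists of
\begin{itemize}
\item two \emph{hubs} $h_0$ and $h_1$;
\item a path $u_0,\dots,u_{8k+1}$, called the \emph{rim}, with edges $e_i=u_iu_{i+1}$;
\item for each $i$, a \emph{spoke} $s_i$ that joins $u_i$ to $h_{i\bmod 2}$, which we call the hub of $u_i$;
\item $t$ \emph{free} vertices, each joined to both hubs by spokes.
\end{itemize}
It has $16k+3+2t$ edges. To obtain the directed network, orient all spokes away from the hubs, orient $e_i$ from $u_i$ to $u_{i+1}$, and add a vertex $\sigma$ with an edge to each hub. This network is acyclic and has $16k+5+2t$ edges. Both networks are planar, as we see by drawing all vertices other than the hubs on a line, with one hub on each side.

For $0\le i<8k$ we define vertex sets $A_i$ and $B_i$, called \emph{rim clusters}. Each has a \emph{connection} to each hub, given by the following table.
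\[
\begin{array}{l|l|l|l}
\text{network} & \text{cluster} & \text{hub of }u_i & \text{other hub}\\ \hline
\text{undirected} & A_i=\{u_i,u_{i+1}\} & s_i,\ e_i & s_{i+1},\ e_i\\
 & B_i=\{u_i,u_{i+2}\} & s_i,\ s_{i+2} & s_{i+1},\ e_i,\ e_{i+1}\\ \hline
\text{directed} & A_i=\{u_{i+1}\} & s_i,\ e_i & s_{i+1}\\
 & B_i=\{u_{i+1},u_{i+2}\} & s_i,\ e_i,\ s_{i+2} & s_{i+1},\ e_{i+1}
\end{array}
\]
Each free vertex is also a cluster, and its connections are its two spokes. For a cluster $X$, let $\delta_X(g)$ be the $g$-length of its connection to $h_0$ minus the $g$-length of its connection to $h_1$.

Two rim clusters are in the same \emph{class} if they have the same letter and their indices agree modulo $8$. There are $16$ classes, each with $k$ clusters. A family of clusters is \emph{admissible} if it has at least two members and all its rim clusters are in one class.

\begin{lemma}\label{lem:real}
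In either network, let a real number $z_X$ be given for each rim cluster $X$. There are numbers $\kappa_X$, constant on each class, with the following property. For any real numbers $z_v$ assigned to the free vertices, there are a positive vector $f$ and a number $\eta>0$ such that
\begin{enumerate}
\item $\delta_X(f)=\eta(z_X+\kappa_X)$ for every rim cluster $X$, and $\delta_v(f)=\eta z_v$ for every free vertex $v$;
\item if $\mathcal F$ is admissible and $\sum_{X\in\mathcal F}\delta_X(f)=0$, then $\sum_{X\in\mathcal F}\delta_X(g)=0$ is a tie of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
To an admissible family $\mathcal F$ we associate a session. In the undirected network its terminal set is $\bigcup\mathcal F$. In the directed network its source is $\sigma$ and its destination set is $\bigcup\mathcal F$. For $j=0,1$, let $T_j$ be the union of the connections of the members of $\mathcal F$ to $h_j$, together with the edge $\sigma h_j$ in the directed case. These are two distinct trees of the session, and
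\[
g(T_0)-g(T_1)=\sum_{X\in\mathcal F}\delta_X(g).
\]
For property 2 it therefore suffices to ensure that at least one of $T_0$ and $T_1$ is $f$-shortest, for every admissible $\mathcal F$.

\medskip\noindent\emph{The undirected network.} Here
\begin{align*}
(-1)^i\delta_{A_i}(w)&=w(s_i)-w(s_{i+1}),\\
(-1)^i\delta_{B_i}(w)&=w(s_i)+w(s_{i+2})-w(s_{i+1})-w(e_i)-w(e_{i+1}).
\end{align*}
We can choose real values $w(s_0),w(s_1),\dots$ and then $w(e_0),w(e_1),\dots$ in turn so that $\delta_X(w)=z_X$ for all rim clusters. Next add a large constant to $w$ on all rim edges, so that
\begin{equation}\label{eq:break}
w(e_i)+w(e_{i+1})>\max\{w(s_i),w(s_{i+2})\},\qquad 0\le i<8k .
\end{equation}
This changes $\delta_X(w)$ by an amount $\kappa_X$ that depends only on the class of $X$. Given the numbers $z_v$, define $w$ on the remaining spokes so that $\delta_v(w)=z_v$.

Let $f_0$ be $2$ on all spokes and $1$ on all rim edges. Every $\delta_X$ vanishes at $f_0$, so $f=f_0+\eta w$ has property 1. Take $\eta>0$ so small that $f$ is positive and every $f$-shortest tree of every session is $f_0$-shortest.

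We now find the $f_0$-shortest trees of the session of $\mathcal F$. A \emph{piece} is a free vertex or a subpath of the rim, possibly a single vertex. Its \emph{cost} is $2$ plus its number of edges. A \emph{cover} is a set of vertex-disjoint pieces whose union contains all the terminals. Let $\mu$ be the least total cost of a cover.

If a piece meets two members of $\mathcal F$, then it contains a path of at least $6$ edges whose interior has no terminal. Deleting the edges and interior vertices of this path lowers the total cost by at least $4$. So a cover with such a piece costs at least $\mu+4$, and the cheapest covers treat the clusters separately. They cover a free vertex by itself and $A_i$ by the edge $e_i$. They cover $B_i$ either by two single vertices or by the path $e_ie_{i+1}$, each option costing $4$.

Let $T$ be a tree of the session that contains $j$ hubs. Deleting the hubs leaves a cover, say with $c$ pieces. Contracting each piece in $T$ gives a tree on $c+j$ vertices whose edges are the spokes of $T$. Thus $T$ has $c+j-1$ spokes, and
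\[
f_0(T)=(\text{cost of the cover})+2(j-1).
\]
If $j=2$, then $f_0(T)\ge\mu+2$. If $j=0$, then $T$ is a single piece that meets two members of $\mathcal F$, and again $f_0(T)\ge\mu+2$. On the other hand, $f_0(T_0)=f_0(T_1)=\mu$. Hence an $f_0$-shortest tree consists of one hub and a cheapest cover, with each piece joined to that hub by one spoke.

Such a tree uses the connections in the table, with one possible exception. A cluster $B_i$ may be joined to the hub of $u_i$ by $\{s_i,e_i,e_{i+1}\}$ or by $\{s_{i+2},e_i,e_{i+1}\}$. By \eqref{eq:break}, both of these are longer under $f$ than $\{s_i,s_{i+2}\}$. So every $f$-shortest tree is $T_0$ or $T_1$.

\medskip\noindent\emph{The directed network.} Put $\varphi_i=f(s_i)+f(e_i)-f(s_{i+1})$ for $0\le i\le8k$. The numbers $\varphi_i$ and $f(s_i)$ can be prescribed independently, and they determine the values $f(e_i)$. We have
\[
(-1)^i\delta_{A_i}(f)=\varphi_i,\qquad
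(-1)^i\delta_{B_i}(f)=\varphi_i-\varphi_{i+1}+f(s_{i+1}).
\]
So we can choose real values with $\delta_X(f)=z_X$ for all rim clusters. Now add $L$ to every $f(s_i)$ and $2L$ to every $f(e_i)$, where $L$ is so large that $0<f(s_i)<f(e_{i'})$ for all $i$ and $i'$. Again the change $\kappa_X$ in $\delta_X(f)$ depends only on the class of $X$. Give the two spokes of each free vertex positive lengths with $\delta_v(f)=z_v$. Give the two edges at $\sigma$ a common length that exceeds the sum of all other lengths. Property 1 holds with $\eta=1$.

A shortest tree of the session of $\mathcal F$ contains exactly one hub, say $h_j$. A destination $u_i$ that is not adjacent to $h_j$ must be entered through $e_{i-1}$. The tree must then also contain $u_{i-1}$, which is adjacent to $h_j$. Every required rim vertex or free vertex that is adjacent to $h_j$ is entered most cheaply by its spoke. These choices give $T_j$, so $T_j$ is $f$-shortest.
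\end{proof}

The equations supplied by Lemma~\ref{lem:real} have coefficients $0$ and $1$, and they must remain solvable after the shifts $\kappa_X$. The next system meets both requirements.

Let $\beta=2^r\ge8$ and $d=\beta-1$. Let $H$ be the $0/1$ form of the Sylvester Hadamard matrix: its $d$ rows and $d$ columns are indexed by the nonzero vectors of $\mathbb F_2^r$, and its entries are their inner products, read as the integers $0$ and $1$. This matrix is symmetric, each row has $\beta/2$ ones, and any two distinct rows have $\beta/4$ ones in common. Thus $H^2=\lambda(I+J)$, where $\lambda=\beta/4$ and $J$ is the all-ones matrix.

A \emph{block of order $\beta$} is the following system in the unknowns $x,y\in\mathbb R^d$ and $\gamma_1,\dots,\gamma_4,\tau,\tau'\in\mathbb R$:
\begin{gather}
y_j+(Hx)_j+\gamma_1=0\quad(1\le j\le d),\label{eq:b1}\\
x_{j+1}+(Hy)_j+\gamma_2=0\quad(1\le j<d),\label{eq:b2}\\
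x_1+\tau+\gamma_3=0,\quad x_2+\gamma_3=0,\quad
x_{d-1}+\tau'+\gamma_4=0,\quad x_d+\gamma_4=0.\label{eq:b3}
\end{gather}

\begin{lemma}\label{lem:block}
Every solution of a block of order $\beta$ satisfies $\tau'=(\beta/4)^{\beta-3}\tau$. Conversely, for each $\tau$ there are $x^0,y^0\in\mathbb R^d$ such that, for every real $\kappa$, the block has a solution with this value of $\tau$ and with $x=x^0+\kappa\mathbf 1$ and $y=y^0+\kappa\mathbf 1$.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:b1} into \eqref{eq:b2} gives
\[
x_{j+1}-\lambda x_j=\lambda\sum_{i=1}^d x_i+\frac\beta2\gamma_1-\gamma_2,\qquad 1\le j<d .
\]
The right side does not depend on $j$, so $x_{j+2}-x_{j+1}=\lambda(x_{j+1}-x_j)$ for $1\le j\le d-2$. By \eqref{eq:b3}, $\tau=x_2-x_1$ and $\tau'=x_d-x_{d-1}$. Hence $\tau'=\lambda^{d-2}\tau$.

For the converse, take $x_j^0=\tau\lambda^{j-1}/(\lambda-1)$ and $y^0=-Hx^0$. Then
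\[
y_j+(Hx)_j=\kappa(1+\beta/2),\qquad
x_{j+1}+(Hy)_j=\kappa(1+\beta/2)-\lambda\sum_{i=1}^d x^0_i .
\]
Neither value depends on $j$, so we can choose $\gamma_1$ and $\gamma_2$ to satisfy \eqref{eq:b1} and \eqref{eq:b2}. As $x_2-x_1=\tau$, we can also choose $\gamma_3$, $\gamma_4$ and $\tau'$ to satisfy \eqref{eq:b3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlow}]
Logarithms are to base $2$. Put $k=\lfloor(m-200\log m)/16\rfloor$, and take $t$ as large as possible subject to the network having at most $m$ edges. Then $t\ge100\log m-3$. If the network has only $m-1$ edges, add an edge from $h_0$ to a new vertex. This edge lies on no tree of the sessions used in Lemma~\ref{lem:real}, so we may give it any positive length.

Let $k'=\lfloor k/2\rfloor$. For each of the $16$ classes and each power of two $\beta\ge8$ in the binary expansion of $k'$, take one block of order $\beta$. Number these blocks $1,\dots,\nu$, where $\nu\le16\log m$. Chain them by using unknowns $\tau_{i-1}$ and $\tau_i$ as the $\tau$ and $\tau'$ of block $i$. All other unknowns belong to a single block. By Lemma~\ref{lem:block}, every solution of the combined system satisfies
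\begin{equation}\label{eq:Q}
\tau_\nu=Q\tau_0,\qquad Q=\prod_{\text{blocks}}(\beta/4)^{\beta-3}.
\end{equation}

Assign the unknowns to distinct clusters as follows. The unknowns $x_j$ and $y_j$ of a block go to rim clusters of its class; each class receives at most $2k'\le k$ of them. The remaining $5\nu+1\le t$ unknowns go to free vertices. Let $v_i$ be the free vertex of $\tau_i$. Each equation of the system now says that the sum of the unknowns over some admissible family is zero.

Set $\tau_0=1$, which determines all the $\tau_i$. Use the vectors $x^0$ and $y^0$ of Lemma~\ref{lem:block} as the numbers $z_X$, and give unused rim clusters the value $0$. Lemma~\ref{lem:real} supplies the shifts $\kappa_X$. These are constant within each block, so by Lemma~\ref{lem:block} the numbers $z_X+\kappa_X$ extend to a solution of the combined system with $\tau_0=1$. Use the remaining values of this solution as the numbers $z_v$, and give unused free vertices the value $0$.

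Let $f$ and $\eta$ be given by Lemma~\ref{lem:real}. The numbers $\delta_X(f)$ solve the system, so each of its equations is a tie of $f$. By \eqref{eq:Q},
\[
\delta_{v_\nu}(g)=Q\,\delta_{v_0}(g)\qquad\text{for all }g\in Z(f).
\]
Since $\delta_{v_0}(f)=\eta\ne0$, Lemma~\ref{lem:dec} gives a primitive rigid $g\in K(f)$ for which $\delta_{v_0}(g)$ is a nonzero integer. Then $|\delta_{v_\nu}(g)|\ge Q$. As $\delta_{v_\nu}(g)$ is the difference of two nonnegative entries of $g$, we have $\max g\ge Q$. Hence $\Lambda^*(G)\ge Q$ by Theorem~\ref{thm:rigid}.

It remains to estimate $Q$. The orders of the blocks of one class are distinct powers of two, and their sum is at least $k'-7$. If $2^\rho\le k'<2^{\rho+1}$, they satisfy
\[
\sum_\beta\beta\log\frac{k'}{\beta}\le\sum_{i\ge0}2^{\rho-i}(i+1)\le4k' .
\]
Therefore each class contributes
\[
\sum_\beta(\beta-3)(\log\beta-2)\ge k'(\log k'-6)-O(\log^2m)
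\]
to $\log Q$. There are $16$ classes and $k'=m/32-O(\log m)$, so
\[
\log Q\ge\frac m2(\log m-11)-O(\log^2m).
\]
For large $m$ this is at least $\frac m2\log m-6m$.
\end{proof}

The proof uses only the $m$ sessions $M_e$ and one session for each equation, and there are at most $16k+\nu\le m$ equations. The lower bound of Theorem~\ref{thm:genlow} therefore already holds for a set of at most $2m$ sessions. We have not optimized the constant $6$ in that theorem, and we do not know whether the error term $2^{n/2}$ for rings has the right order.

\begin{thebibliography}{99}

\bibitem[Alon and Vu(1997)]{av}
N.~Alon and V.~H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79:133--160, 1997.

\bibitem[Babai et~al.(2021)]{bhps}
L.~Babai, K.~A. Hansen, V.~V. Podolskii, and X.~Sun. Weights of exact threshold functions. \emph{Izvestiya: Mathematics}, 85:1039--1059, 2021.

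\bibitem[H{\aa}stad(1994)]{hastad}
J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7:484--492, 1994.

\bibitem[Iri(1971)]{iri}
M.~Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. \emph{Journal of the Operations Research Society of Japan}, 13:129--135, 1971.

\bibitem[Kakhbod and Tabatabaei~Yazdi(2010)]{kt}
A.~Kakhbod and S.~M.~S. Tabatabaei~Yazdi. On describing the routing capacity regions of networks. arXiv:1004.1236, 2010.

\bibitem[Konyagin and Lev(2000)]{kl}
S.~V. Konyagin and V.~F. Lev. Combinatorics and linear algebra of Freiman's isomorphism. \emph{Mathematika}, 47:39--51, 2000.

\bibitem[Onaga(1970)]{onaga}
K.~Onaga. A multi-commodity flow theorem. \emph{Electronics and Communications in Japan}, 53-A(7):16--22, 1970.

\bibitem[Schinzel(1978)]{schinzel}
A.~Schinzel. An inequality for determinants with real entries. \emph{Colloquium Mathematicum}, 38:319--321, 1978.

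\bibitem[Schrijver(1998)]{schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, New York, 1998.

\bibitem[Tabatabaei~Yazdi et~al.(2007a)]{ty07a}
S.~M.~S. Tabatabaei~Yazdi, S.~A. Savari, K.~Carlson, and G.~Kramer. The capacity region of a collection of multicast sessions in an undirected ring network. In \emph{Proc. International Workshop on Network Coding, 36th International Conference on Parallel Processing}, Xi'an, China, 2007a.

\bibitem[Tabatabaei~Yazdi et~al.(2007b)]{ty07b}
S.~M.~S. Tabatabaei~Yazdi, S.~A. Savari, F.~Farnoud, and G.~Kramer. A multimessage capacity region for undirected ring networks. In \emph{Proc. IEEE International Symposium on Information Theory}, pages 1091--1095, Nice, France, 2007b.

\end{thebibliography}

\end{document}
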